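\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf Rotational Symmetry Breaking in the Vernizzi--Wheater Model from Newton's Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the large $N$ phase diagram of the Vernizzi--Wheater model, in which $D\geq 2$ Hermitian matrices interact through real powers of the elementary symmetric functions of $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$. On the whole cone of admissible couplings, the action is a constant plus a sum of non-negative terms, and two trial matrices then determine the phases. The $O(D)$ symmetry is preserved except on one half-line in the boundary of the cone, where $T$ has rank one. Boundary couplings are reached from the interior, after $N\to\infty$ and before the symmetry breaking source is removed.
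\end{abstract}

\section{Introduction}

In the IKKT matrix model \cite{IKKT} space-time is described by ten Hermitian matrices, and a lower-dimensional space-time could emerge if their rotational symmetry were spontaneously broken at large $N$ \cite{AIKKT}. The phase of the fermionic integral has been proposed as the cause of such a breaking \cite{NV}. This mechanism operates in a solvable example \cite{N}, and it has numerical support in the Euclidean IKKT model \cite{CL}.

Vernizzi and Wheater \cite{VW} asked whether the symmetry can also break when the weight is positive. They introduced an $O(D)$ invariant bosonic model with $D$ real couplings and determined the cone of couplings on which it exists. Their main result is that the symmetry survives everywhere on this cone except on a critical half-line, where only one dimension remains.

Their derivation, the only one we know of, goes through the saddle-point equations in the presence of a source and has four parts. With two couplings, the equations are reduced to one algebraic equation whose admissible root is selected. For positive couplings, convexity is used. On the face of the cone where the effective coupling of the determinant vanishes, the free energies of candidate phases are compared. In the remaining ``wedge'', where some couplings are negative, a continuation argument with Jacobian determinants is offered for the uniqueness of the minimum.

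In this paper one identity replaces all four parts. We take as couplings the linear forms $b_p$ whose non-negativity defines the cone. For $p\geq1$, the function multiplying $b_p$ in the action is then the logarithm of the ratio of the two sides of the $p$-th Newton inequality. It is non-negative and vanishes only on isotropic configurations. Hence any positive $b_p$ with $p\geq 1$ enforces the symmetry, and when all of them vanish the source selects a single direction. No saddle-point equation is needed, and the wedge requires no separate treatment. The uniqueness of the minimum is not needed either; it can in fact fail in the wedge when the source is strong.

The ingredients are classical. Newton's inequalities and their proof by Rolle's theorem are in \cite[\S\S 2.22, 4.3]{HLP}. A weaker form of them, without the binomial normalization, is used in \cite{VW} to bound the action from below. Refinements that control the traceless part of a matrix are also known, see \cite{Sch}; we prove the version we need in a few lines. Factoring a monomial in the coefficients of a polynomial into elementary bounded ratios is a standard device, see \cite{BRS} and references therein. Our contribution is the observation that this factorization solves the model.

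In Section \ref{model} we define the model, find where it converges, state the theorem, and illustrate the idea with two couplings. Section \ref{gen} contains the proof for arbitrary couplings and the calculation of the susceptibility. In Section \ref{concl} we discuss the uniqueness question. The Appendix recalls the Jacobian used in Section \ref{model}. No result of \cite{VW} is assumed.

\section{The model}\label{model}

Let $X_1,\ldots,X_D$ be $N\times N$ Hermitian matrices, with $D\geq2$ and $n\equiv N^2\geq D$. The matrix $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$ is real, symmetric and positive semi-definite. We denote its eigenvalues by $t_1\geq\cdots\geq t_D$ and their elementary symmetric functions by $c_k$, so that $c_1=\tr T$ and $c_D=\det T$. We write $\hat T=T/c_1$, and $\|A\|^2=\tr A^2$ for a symmetric matrix $A$. The partition function is
\begin{equation}\label{Z}
\cZ=\int\prod_{\mu=1}^D \dd X_\mu\; e^{-N\sum_\mu\lambda_\mu\Tr X_\mu^2}\,\prod_{k=1}^D c_k^{\,\alpha_kN^2},
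\end{equation}
with real couplings $\alpha_k$. The source $\Lambda=\diag(\lambda_1,\ldots,\lambda_D)$, with $0<\lambda_1<\cdots<\lambda_D$, breaks the $O(D)$ symmetry explicitly. It is removed at the end by letting $\Lambda\to\Id$.

Changing variables to $T$ (see the Appendix) gives
\begin{equation}\label{ZT}
\cZ=\mathcal{C}_{N,D}\int_{T>0}e^{-nS}\,\dd\sigma,\qquad
S=\tr\Lambda T-\sum_{k=1}^D\ta_k\log c_k,\qquad
\dd\sigma=\frac{\dd T}{(\det T)^{(D+1)/2}},
\end{equation}
where $\ta_k=\alpha_k+\frac12\delta_{kD}$ and $\mathcal{C}_{N,D}$ depends only on $N$ and $D$. Normalized averages are denoted by $\langle\cdot\rangle$. As in \cite{VW}, the constant is left out of the free energy,
$\cF=-\lim_{N\to\infty}n^{-1}\log(\cZ/\mathcal{C}_{N,D})$.

We shall use the couplings
\begin{equation}\label{b}
b_p=\sum_{k=p+1}^D(k-p)\,\ta_k,\qquad p=0,\ldots,D-1 .
\end{equation}
This change of coordinates is invertible: $\ta_k=b_{k-1}-2b_k+b_{k+1}$, with $b_D=b_{D+1}=0$.

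Let us first find when (\ref{ZT}) converges. For $T=O\diag(t)O^T$, the measure $\dd T$ is a constant times $\prod_{\mu<\nu}(t_\mu-t_\nu)\,\dd t\,\dd O$, with $\dd O$ the Haar measure \cite[\S 3.2]{Mui}. Put $r_0=t_1\in(0,\infty)$ and $r_p=t_{p+1}/t_p\in(0,1)$ for $1\leq p<D$. Then $t_1\cdots t_k=\prod_{p<k}r_p^{k-p}$, and $1\leq c_k/(t_1\cdots t_k)\leq\binom Dk$. Moreover $r_p$ is a factor of $t_\nu/t_\mu$ for exactly $p(D-p)$ pairs $\mu<\nu$. Therefore $e^{-nS}\dd\sigma$ lies between two positive constant multiples of
\[
e^{-n\tr\Lambda T}\,\prod_{\mu<\nu}\Big(1-\frac{t_\nu}{t_\mu}\Big)\,
\prod_{p=0}^{D-1}r_p^{\,nb_p-p(D-p)/2}\,\frac{\dd r_p}{r_p}\;\dd O .
\]
Here $\lambda_1r_0\leq\tr\Lambda T\leq D\lambda_Dr_0$. The first product is at most $1$, and it is bounded away from zero where $r_1,\ldots,r_{D-1}\leq\frac12$. So the integral is bounded above and below by products of one-dimensional integrals. For any real $n>0$, it is finite if and only if
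\begin{equation}\label{conv}
nb_p>\tfrac12\,p(D-p),\qquad p=0,\ldots,D-1 .
\end{equation}
This is the criterion found in \cite{VW}. Thus $\cZ$ is finite for all large $N$ exactly in the interior of the cone
\[
\cD=\{b_0\geq0,\ \ldots,\ b_{D-1}\geq0\}.
\]

Since $\cZ$ diverges on the boundary of $\cD$, we follow \cite{VW} and approach the boundary after taking $N\to\infty$. Given $b^*\in\cD$, an observable $A$ and a constant $A_*$, we write $A\to A_*$ if
\begin{equation}\label{lim}
\lim_{\Lambda\to\Id}\ \limsup_{b\to b^*}\ \limsup_{N\to\infty}\ \big\langle\|A-A_*\|\big\rangle=0 ,
\end{equation}
where $b$ ranges over the interior of $\cD$. If $b^*$ is itself an interior point, the choice $b=b^*$ is included. The \emph{dimensionality} $d$ is the rank of the limit of $T$. Finally, we set
\begin{equation}\label{F0}
\beta=b_1+\cdots+b_{D-1},\qquad
\cF_0(b)=b_0-b_0\log\frac{b_0}{D}-\sum_{k=1}^D\ta_k\log\binom Dk ,
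\end{equation}
with $0\log0=0$. Within $\cD$, the condition $\beta=0$ describes the half-line
\begin{equation}\label{ray}
\alpha_D=-\tfrac12,\qquad \alpha_k=0\quad(1<k<D),\qquad \alpha_1=b_0\geq0 .
\end{equation}
The main result of \cite{VW} can now be stated as follows.

\medskip\noindent
\textbf{Theorem.} \emph{Let $D\geq2$ and $b^*\in\cD$, let $\beta^*$ be the value of $\beta$ at $b^*$, and take the limits in the order (\ref{lim}). Then the free energy tends to $\cF_0(b^*)$, and:}
\begin{enumerate}
\item[(a)] \emph{If $\beta^*>0$, then $T\to(b_0^*/D)\,\Id$ and $\hat T\to\Id/D$. The $O(D)$ symmetry is preserved.}
\item[(b)] \emph{If $\beta^*=0$, then $T\to b_0^*P$, where $P=\diag(1,0,\ldots,0)$. For $b_0^*>0$ the symmetry is maximally broken, with $d=1$.}
\end{enumerate}

In case (a) one has $d=D$ if $b_0^*>0$. If $b_0^*=0$, the configuration shrinks to a point while its shape $\hat T$ stays isotropic. At the apex $b^*=0$, where the two regimes meet, the theorem gives $T\to0$.

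The idea of the proof is easiest to see when only the trace and the determinant are present. Then $b_0=\alpha_1+D\ta_D$, and up to a constant the action is
\[
\tr(\Lambda-\lambda_1\Id)T\;+\;\big[\lambda_1c_1-b_0\log c_1\big]\;+\;\ta_D\log\frac{(c_1/D)^D}{c_D}.
\]
The bracket fixes the size of $T$. By the inequality between arithmetic and geometric means, the last term favours $T\propto\Id$ whenever $\ta_D>0$. When $\ta_D=0$, only the first term depends on the shape of $T$, and it favours $T\propto P$ however weak the source is. We now show that the general action has the same structure.

\section{Generalization}\label{gen}

The substitution $T\mapsto T/\lambda_1$ preserves $\dd\sigma$, replaces $\Lambda$ by $\Lambda/\lambda_1$, and adds $b_0\log\lambda_1$ to $S$. We may therefore assume $\lambda_1=1$. For a list of $m$ positive numbers, define
\[
E_k=c_k\Big/\binom mk,\qquad \rho_p=\frac{E_p^2}{E_{p-1}E_{p+1}},\qquad 1\leq p<m,
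\]
with $E_0=1$. When no list is indicated, it is $t=(t_1,\ldots,t_D)$. The proof has four steps.

\begin{enumerate}
\item \emph{The identity.} The second differences of the sequence $\log E_k$ are the numbers $-\log\rho_p$. Hence
\[
\log E_k=k\log E_1-\sum_{p=1}^{k-1}(k-p)\log\rho_p .
\]
Multiplying by $\ta_k$ and summing over $k$ produces exactly the couplings (\ref{b}). We obtain $S=\cF_0(b)+W$, where
\begin{equation}\label{W}
W=\tr(\Lambda-\Id)T+\Big[c_1-b_0-b_0\log\frac{c_1}{b_0}\Big]+\sum_{p=1}^{D-1}b_p\log\rho_p .
\end{equation}

\item \emph{Each term is non-negative.} We prove Newton's inequalities in the form
\begin{equation}\label{newton}
\log\rho_p\geq D^{-4}\,\|\hat T-\Id/D\|^2 .
\end{equation}
For a list $s$ of $m\geq2$ positive numbers, let
\[
v(s)\equiv1-\frac1{\rho_1(s)}=\frac{\sum_{i<j}(s_i-s_j)^2}{(m-1)\big(\sum_is_i\big)^2}.
\]
In particular $v(t)=\frac{D}{D-1}\|\hat T-\Id/D\|^2$. With $\omega=1-\min s/\max s$, the formula gives $\omega^2/m^3\leq v(s)\leq m\,\omega^2$. The list of reciprocals $1/s$ has the same $\omega$, so $v(1/s)\geq m^{-4}v(s)$.

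Now take $m=p+1$ and differentiate $\prod_\mu(z+t_\mu)=\sum_k\binom DkE_kz^{D-k}$ a total of $D-m$ times. The result is proportional to $\sum_k\binom mkE_kz^{m-k}$, and by Rolle's theorem all its roots $-s_1,\ldots,-s_m$ are real and negative. Thus $E_k(s)=E_k(t)$ for $k\leq m$, and so $v(s)=v(t)$. Since $E_k(1/s)=E_{m-k}(s)/E_m(s)$, we also have $\rho_1(1/s)=\rho_p(t)$. Therefore
\[
\log\rho_p\geq1-\frac1{\rho_p}=v(1/s)\geq m^{-4}v(s)\geq D^{-4}v(t),
\]
which proves (\ref{newton}). Applying $\log x\leq2(\sqrt x-1)$ to the bracket in (\ref{W}), we get
\begin{equation}\label{master}
W\;\geq\;(\lambda_2-1)(c_1-T_{11})+\big(\sqrt{c_1}-\sqrt{b_0}\big)^2+\beta D^{-4}\|\hat T-\Id/D\|^2 ,
\end{equation}
and the three terms on the right are non-negative.

\item \emph{The large $N$ limit.} Fix $\Lambda$ and an interior point $b$ of $\cD$. Let $w=\inf_{T>0}W\geq0$ and $K(n)=\int e^{-nW}\dd\sigma$. By (\ref{conv}), $K(n_0)$ is finite for some $n_0>0$. For $n\geq n_0$ and $\epsilon>0$,
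\[
e^{-n(w+\epsilon)}\,\sigma\{W<w+\epsilon\}\leq K(n)\leq e^{-(n-n_0)w}K(n_0).
\]
The set on the left is open and non-empty, so $n^{-1}\log K(n)$ tends to $-w$. By Jensen's inequality,
\[
w\leq\langle W\rangle\leq\frac2n\log\big\langle e^{nW/2}\big\rangle=\frac2n\log\frac{K(n/2)}{K(n)},
\]
and the right side tends to $-w+2w=w$. Hence
\begin{equation}\label{laplace}
\cF=\cF_0(b)+w,\qquad\lim_{N\to\infty}\langle W\rangle=w .
\end{equation}
At large $N$, the average of each of the three terms in (\ref{master}) is thus at most $w$.

\item \emph{Two trial matrices.} At $T=(b_0/D)\Id$ only the first term of (\ref{W}) survives, so
\begin{equation}\label{trial}
0\leq w\leq b_0(\lambda_D-1).
\end{equation}
Thus $w$ vanishes in the limit (\ref{lim}), and the free energy tends to $\cF_0(b^*)$. Put $x=\sqrt{c_1}-\sqrt{b_0}$. Then $\langle x^2\rangle$ vanishes in the same limit, and $|c_1-b_0|\leq x^2+2\sqrt{b_0}\,|x|$ gives $c_1\to b_0^*$.

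If $\beta^*>0$, the last term of (\ref{master}) gives $\hat T\to\Id/D$. Since $\|\hat T\|\leq1$,
\[
\|T-(b_0^*/D)\Id\|\leq|c_1-b_0^*|+b_0^*\,\|\hat T-\Id/D\| ,
\]
and (a) follows.

If $\beta^*=0$, evaluate (\ref{W}) on the multiple of $\diag(1,\epsilon,\ldots,\epsilon)$ with trace $b_0$:
\[
w\leq b_0D\lambda_D\,\epsilon+\beta\max_p\log\rho_p(1,\epsilon,\ldots,\epsilon).
\]
Letting $b\to b^*$ and then $\epsilon\to0$ shows that $w$ tends to zero already at \emph{fixed} $\Lambda$. As $\lambda_2>1$, the first term of (\ref{master}) forces $\langle c_1-T_{11}\rangle$ to zero. Moreover
\[
\|T-c_1P\|^2=\|T\|^2-2c_1T_{11}+c_1^2\leq2c_1(c_1-T_{11}).
\]
By the Cauchy--Schwarz inequality $\langle\|T-c_1P\|\rangle^2\leq2\langle c_1\rangle\langle c_1-T_{11}\rangle$, which tends to zero. Together with $c_1\to b_0^*$, this proves (b) and completes the proof of the theorem. \hfill$\square$
\end{enumerate}

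A second prescription for the boundary is also used in \cite{VW}: one sets $b=b^*$ directly in $S$ and minimizes. It gives the same answer. Indeed (\ref{W}) and (\ref{master}) hold pointwise for every $b\in\cD$, so step 4 applies with a minimizing sequence in place of the averages. When $b_0=0$, the bracket in (\ref{W}) is read as $c_1$, and the trial matrices are taken with trace tending to zero.

The identity (\ref{W}) also gives the susceptibility $\chi_{\mu\nu}=\partial^2\cF/\partial\lambda_\mu\partial\lambda_\nu$ in the limit $\Lambda\to\Id$. On the half-line (\ref{ray}) we found that $w$ vanishes at fixed source. Restoring $\lambda_1$, we have there
\[
\cF=\alpha_1\Big(1-\log\frac{\alpha_1}{\lambda_1}\Big),\qquad
\chi_{\mu\nu}=-\alpha_1\delta_{\mu1}\delta_{\nu1}.
\]
In the interior of $\cD$, put $\tau=b_0/D$ and $T=\tau\big((1+u)\Id+Y\big)$ with $\tr Y=0$. The expansion $E_k(\Id+Y)=1-\binom k2\|Y\|^2/(D(D-1))+O(\|Y\|^3)$ shows that, at $\Lambda=\Id$,
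\[
W=\frac{b_0}{2}\,u^2+\frac{\beta}{D(D-1)}\,\|Y\|^2+\text{higher orders}.
\]
So the Hessian $H$ of $S$ at $\tau\Id$, which does not depend on $\Lambda$, is positive definite. Its eigenvalues are $1/\tau$ on multiples of $\Id$ and $2\beta/(D(D-1)\tau^2)$ on traceless matrices. The estimates (\ref{master})--(\ref{trial}) remain valid when some $\lambda_\mu$ coincide, and the axes can be relabelled. Hence, for every diagonal $\Lambda$ close to $\Id$, they confine minimizing sequences to a small ball around $\tau\Id$, on which $S$ is strictly convex. By the implicit function theorem the minimum depends smoothly on $\Lambda$, with $\delta T=-H^{-1}\delta\Lambda$ at $\Lambda=\Id$. Since $\partial\cF/\partial\lambda_\mu=T_{\mu\mu}$ at the minimum,
\begin{equation}\label{chi}
\chi_{\mu\nu}=-\frac{\tau}{D}-\frac{D(D-1)\,\tau^2}{2\beta}\Big(\delta_{\mu\nu}-\frac1D\Big).
\end{equation}
With only the trace and the determinant, $2\beta=D(D-1)\ta_D$ and this is eq.~(2.23) of \cite{VW}. For general interior couplings, (\ref{chi}) diverges as $1/\beta$ on approaching any point of the half-line (\ref{ray}) with $\alpha_1>0$.

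\section{Discussion and conclusions}\label{concl}

The convergence of the model and its phase diagram are governed by the same numbers $b_p$. The coupling $b_0$ fixes the size of $T$. Each of the others multiplies a function $\log\rho_p$ which diverges as $t_{p+1}/t_p\to0$ and which is minimal only when all the eigenvalues are equal. The first property makes the integral converge, and the second preserves the symmetry. This explains why no phase with $1<d<D$ occurs: the symmetry can break only when $b_1,\ldots,b_{D-1}$ all vanish, and then nothing opposes the collapse to one dimension.

We have not reproduced one intermediate assertion of \cite[Section 3]{VW}, that the saddle-point equations have a unique solution in the wedge for any source. It is false in that generality. Take $D=3$ and $\ta=(108,-199,100)$, so that $b=(10,1,100)$ is an interior point of $\cD$. Let $\Lambda=\diag(1,100,100)$ and $T=x\diag(1,y,y)$. Minimizing $S$ over $x$ gives $x=10/(1+200y)$ and leaves a function $g(y)$ with
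\[
g'(y)=\frac{2000}{1+200y}-\frac{216}{1+2y}+\frac{199}{2+y}-\frac1y .
\]
The signs of $g'$ at $y=0^+,\frac1{100},\frac12,1$ are $-,+,-,+$, and its numerator is a cubic. So $g$ has two non-degenerate minima in $(0,1)$. The remaining diagonal direction $\diag(0,1,-1)$ decouples to second order by symmetry, and the second derivative of $S$ along it is $2(200-99y)/(x^2y^2(2+y))>0$. Thus $S$ has two non-degenerate local minima on diagonal matrices, and both persist when $\lambda_3$ is raised slightly above $\lambda_2$. The phase diagram of \cite{VW} is unaffected, because the theorem uses only the bound (\ref{master}) and the value of the action on the two trial matrices.

\appendix
\section{Appendix}

The Jacobian in (\ref{ZT}) is due to Wishart \cite{Wis}. We recall its standard derivation by invariance, cf.\ \cite{Eat}. With the scalar product $\Tr(XY)/N$, the Hermitian matrices form a Euclidean space of dimension $n$. Hence $T=MM^T$ for a real $D\times n$ matrix $M$, and $\prod_\mu\dd X_\mu$ is a constant times $\dd M$. Since $n\geq D$, we have $T>0$ almost everywhere. The image $\dd\nu$ of $\dd M$ is finite on compact sets, because $\tr T=\sum_{\mu,i}M_{\mu i}^2$.

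For $G\in GL(D,\mathbb{R})$, the map $M\mapsto GM$ multiplies $\dd M$ by $|\det G|^n$. It induces $T\mapsto GTG^T$, which multiplies $\det T$ by $|\det G|^2$ and $\dd T$ by $|\det G|^{D+1}$. (It suffices to check the last factor for diagonal and for orthogonal $G$.) Therefore $(\det T)^{-n/2}\dd\nu$ and $\dd\sigma$ are both invariant Radon measures on the homogeneous space $\{T>0\}=GL(D,\mathbb{R})/O(D)$. Such a measure is unique up to a constant factor \cite[\S 2.6]{Fol}. So $\dd\nu$ is a constant times $(\det T)^{n/2}\dd\sigma$, which gives (\ref{ZT}).

\end{document}
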